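\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\huge{A Tight Lower Bound for the Hellinger Distance in Location-Scale Families with Given Means and Variances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With given means and variances, the Hellinger distance is smallest for a pair of probability measures on a common 2-point set. These two measures have different shapes. In this note, we find the tight lower bound when one measure is an affine image of the other, as in a location-scale family. For unequal means and variances, the bound is given by one eigenvalue of an explicit tridiagonal matrix. It is attained by exactly one shape, which has infinitely many atoms in geometric progression. We also show that, in location-scale families, the largest Bhattacharyya coefficient is smaller than the unrestricted one by a factor less than $\sqrt2$, and that this constant is best possible.
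\end{abstract}

\section{Introduction}
Let $P$ and $Q$ be probability measures on the real line with means $m_P\neq m_Q$ and standard deviations $\sigma_P,\sigma_Q$. Nishiyama~\cite{N20} proved that their squared Hellinger distance satisfies
\begin{align}\label{eq_binary}
H^2(P,Q)\geq 1-\rho_2,\qquad \rho_2:=\frac{\sigma_P+\sigma_Q}{\sqrt{(m_P-m_Q)^2+(\sigma_P+\sigma_Q)^2}},
\end{align}
with equality for a pair on a common $2$-point set. Tight bounds under the same constraints are also known for the chi-squared divergence~\cite{CR}, the relative entropy~\cite{NS}, the $\alpha$-divergences with $\alpha\in[-1,2]$~\cite{N21}, and the total variation distance~\cite{N22}.

In the examples of~\cite{N20}, the bound \eqref{eq_binary} is compared with a pair of Gaussian distributions and a pair of shifted exponential distributions. Each of these pairs lies in one location-scale family, and the extremal $2$-point pair does not. The exponential shape gives the smaller distance in the first example, and the Gaussian shape in the second. This suggests a question: \emph{which shape gives the smallest distance, and what is that distance?}

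The closest earlier work concerns translations. For the unit shift of a distribution on the integers, the question amounts to the sharp uncertainty relation between angle and angular momentum, which is solved by Mathieu functions~\cite{H06,BKW}. In differential privacy, additive noise of given variance has been optimized numerically for R\'enyi divergences of order larger than one~\cite{G25}. We are not aware of a solution when the variances differ.

In this note, we answer the question for all means and positive variances, and also for mirror images. As in~\cite{BKW}, a Lagrange multiplier leads to a ground state problem. Here there is one such problem for each orbit of the affine map, and the main task is to find the best orbit. We transform the problem into one with a reflection symmetry, and show by Fourier analysis that the orbit through the center of symmetry is the unique best one. The transformation is a lattice counterpart of an equivalence between two quantized mirror curves due to Kashaev, Mari\~no and Zakany~\cite{KMZ}.

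\section{Lower bound for measures of the same shape}
\subsection{Preliminaries}

\begin{definition}
For probability measures $P,Q\ll\mu$, the Bhattacharyya coefficient and the squared Hellinger distance are
\begin{align}
\rho(P,Q):=\int\sqrt{\frac{\mathrm{d}P}{\mathrm{d}\mu}\frac{\mathrm{d}Q}{\mathrm{d}\mu}}\,\mathrm{d}\mu,\qquad H^2(P,Q):=1-\rho(P,Q).
\end{align}
\end{definition}
Both quantities are symmetric in $P$ and $Q$, and are unchanged when the same invertible affine map is applied to both measures. We fix $m_P,m_Q\in\R$ and $\sigma_P\geq\sigma_Q>0$, and put $a:=m_P-m_Q$.

\begin{definition}
For $q=\pm\sigma_Q/\sigma_P$, let $\set{A}_q$ be the set of pairs $(P,Q)$ such that $X\sim P$ has mean $m_P$ and variance $\sigma_P^2$, and $Q$ is the law of $m_Q+q(X-m_P)$. Let
\begin{align}
\rho_*:=\sup_{(P,Q)\in\set{A}_q}\rho(P,Q).
\end{align}
\end{definition}
For $q>0$, these are all the pairs with the given means and variances that lie in a common location-scale family. For $q<0$, the two shapes are mirror images of each other.

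On sequences indexed by $\Z$, let $(Su)_n:=u_{n-1}$ and $C:=(S+S^{-1})/2$. Thus $\ip{u}{Cu}=\sum_n u_nu_{n+1}$ for real $u\in\ell^2$. We write $q^{\Z}:=\{q^n:n\in\Z\}$ and $(q;q)_k:=\prod_{j=1}^k(1-q^j)$.

\begin{definition}
For $0<|q|<1$ and $0\leq t\leq1$, let $J(t)$ be the self-adjoint operator on $\ell^2$ given by
\begin{align}
(J(t)u)_n:=\frac{q^n+q^{-n}}{2}\,u_n-\frac t2\,(u_{n-1}+u_{n+1}).
\end{align}
Its smallest positive eigenvalue is denoted by $\lambda(t)$.
\end{definition}
This eigenvalue exists because $J(t)$ has compact resolvent and is unbounded above. Lemma~\ref{lem_eigen} shows that it is simple and analytic in $t$.

\begin{definition}
For $z>0$, let $-e(z)$ be the smallest eigenvalue of $N(z):=\mathrm{diag}(n^2)-2zC$ on $\ell^2$.
\end{definition}
By taking Fourier series, $e(z)=-a_0(4z)/4$, where $a_0$ is the lowest characteristic value of Mathieu's equation.

\subsection{Main results}

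\begin{theorem}\label{thm_main}
Let $(P,Q)\in\set{A}_q$.
\begin{enumerate}[a)]
\item If $a\neq0$ and $|q|<1$, then
\begin{align}\label{eq_main}
H^2(P,Q)\geq1-\rho_*=\max_{0<t<1}\frac{\kappa\lambda(t)^2-(1-t)^2}{2t},\qquad
\kappa:=\frac{a^2}{a^2+(1-q)^2\sigma_P^2}.
\end{align}
The maximum is attained at the unique root $t\in(0,1)$ of
\begin{align}\label{eq_root}
\kappa\,\lambda(t)\bigl(\lambda(t)-2t\lambda'(t)\bigr)=1-t^2.
\end{align}

\item Exactly one pair attains the bound \eqref{eq_main}. Let $t$ be the root of \eqref{eq_root}, let $u$ be a real eigenvector of $J(t)$ for $\lambda(t)$, and put
\begin{align}\label{eq_psi}
\psi_n:=\sum_{j\leq n}\frac{t^{n-j}\,q^{j(j-1)/2}}{(q;q)_{n-j}}\,u_j,\qquad
x_n:=m_P+\frac{a}{1-q}\Bigl(\frac{q^n}{\kappa\lambda(t)}-1\Bigr).
\end{align}
Then this pair is given by
\begin{align}\label{eq_extremal}
P(\{x_n\})=Q(\{x_{n+1}\})=\frac{\psi_n^2}{\sum_k\psi_k^2}>0,\qquad n\in\Z.
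\end{align}

\item If $a\neq0$ and $q=1$, then
\begin{align}\label{eq_shift}
H^2(P,Q)\geq1-\rho_*=1-\min_{z>0}\frac{1}{2z}\Bigl(\frac{\sigma_P^2}{a^2}+e(z)\Bigr).
\end{align}
The minimum is attained at the unique root of $ze'(z)-e(z)=\sigma_P^2/a^2$. The bound is attained only by $P(\{m_P+na\})=u_n^2$, $n\in\Z$, where $u$ is the positive unit eigenvector of $N(z)$ for $-e(z)$ at this root.

\item If $a=0$, then $\inf_{(P,Q)\in\set{A}_q}H^2(P,Q)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Subsection~\ref{sub_proofs}.
\end{proof}

\begin{remark}
Items a) and b) are the new results. Item c) is essentially the uncertainty relation of~\cite{H06,BKW}, extended from the integers to the real line, and is included for completeness. The remaining case $q=-1$ is settled by~\cite{N20}: for equal variances the two extremal binary measures are mirror images, so $\rho_*=\rho_2$. If $\lambda(t)$ is replaced by $1$, the maximum in \eqref{eq_main} becomes $1-\sqrt{1-\kappa}$, which is the bound \eqref{eq_binary} for $q=-1$ and for $q=0$.
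\end{remark}

\begin{remark}
The bounds remain tight for measures with Lebesgue densities. For $|q|<1$, take the fixed point of the affine map as the origin, so that $\kappa=(\E X)^2/\E X^2$. Let $Y$ be uniform on $[1,1+\delta]$, put $\kappa_Y:=(\E Y)^2/\E Y^2$, and let $X$ be independent of $Y$ and extremal for $\kappa/\kappa_Y$. A multiple of $XY$ has a density and the required moments, and multiplication by $Y$ does not increase $H^2$, by the data processing inequality. The right side of \eqref{eq_main} is convex, hence continuous, in $\kappa\in(0,1)$, so we may let $\delta\to0$. For $q=1$, one adds a small uniform variable instead.
\end{remark}

The next result compares $\rho_*$ with the coefficient $\rho_2$ in \eqref{eq_binary} and gives estimates in closed form.

\begin{proposition}\label{prop_compare}
Let $a\neq0$. If $q\neq-1$, then $\rho_*<\rho_2$. If $q>0$, then
\begin{align}\label{eq_sandwich}
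\frac{\sigma_P^2+\sigma_Q^2}{a^2+\sigma_P^2+\sigma_Q^2}\leq\rho_*^2\leq\frac{\sigma_P^2+\sigma_Q^2}{a^2+(\sigma_P-\sigma_Q)^2},
\end{align}
and
\begin{align}\label{eq_ratio}
\frac1{\sqrt2}<\frac{\rho_*}{\rho_2}<1,
\end{align}
where neither constant in \eqref{eq_ratio} can be improved.
\end{proposition}
\begin{proof}
The proof is given in Subsection~\ref{sub_proofs}.
\end{proof}
In particular, as $|a|\to\infty$, the largest coefficient within a location-scale family is asymptotic to $\sqrt{\sigma_P^2+\sigma_Q^2}/|a|$, whereas $\rho_2$ is asymptotic to $(\sigma_P+\sigma_Q)/|a|$.

\subsection{Examples}
For $0<q<1$, the eigenvector in Theorem~\ref{thm_main} is even in $n$. With $V_n:=(q^n+q^{-n})/2$, the eigenvalue can therefore be computed from
\begin{align}
\lambda=1-\cfrac{t^2/2}{V_1-\lambda-\cfrac{t^2/4}{V_2-\lambda-\cfrac{t^2/4}{V_3-\lambda-\cdots}}}\,.
\end{align}
The table shows rounded values of $H^2$ for the two parameter sets of~\cite{N20}, with $q=\sigma_Q/\sigma_P$. The column for \eqref{eq_main} is new, and the others are taken from that paper.
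\begin{center}
\begin{tabular}{c|cccc}
$(m_P,\sigma_P^2,m_Q,\sigma_Q^2)$ & Bound \eqref{eq_binary} & Bound \eqref{eq_main} & Gaussian & Exponential\\ \hline
$(10,100,3,9)$ & $0.120$ & $0.146$ & $0.337$ & $0.157$\\
$(20,30,10,20)$ & $0.295$ & $0.374$ & $0.400$ & $0.636$
\end{tabular}
\end{center}
\begin{enumerate}[1)]
\item In the first row, $q=0.3$, $\kappa=1/2$, $t\approx0.64$ and $\lambda(t)\approx0.80$. The best shape has atoms at $x_n\approx25.1\times0.3^n$. Its masses at $x_0,x_1,x_2$ are about $0.26$, $0.37$ and $0.21$.
\item In the second row, $q=\sqrt{2/3}$, $\kappa\approx0.990$ and $t\approx0.021$.
\end{enumerate}
In both rows, the requirement of a common shape accounts for more than two thirds of the gap between \eqref{eq_binary} and the better of the two classical families.

\subsection{Proofs}\label{sub_proofs}
We use five lemmas. In them $0<|q|<1$. For $x\neq0$, we write $w_n:=xq^n$, $W:=\mathrm{diag}(w_n)$ and
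\begin{align}
J_x(t):=\tfrac12(W+W^{-1})-tC,
\end{align}
so that $J(t)=J_1(t)$. Replacing $x$ by $qx$ only shifts the index. We often use the fact that a recurrence $u_{n-1}+u_{n+1}=d_nu_n$ has at most one solution in $\ell^2$, up to a scalar. Indeed, for two such solutions, $u_nv_{n+1}-u_{n+1}v_n$ is constant and tends to $0$.

\begin{lemma}\label{lem_eigen}
For $0\leq t\leq1$, the following statements hold.
\begin{enumerate}[1)]
\item If $q>0$, all eigenvalues of $J(t)$ are positive. If $q<0$, no $J_x(t)$ has an eigenvalue in $(-1,1)$.
\item The eigenvalue $\lambda(t)$ is simple and analytic in $t$, with $\lambda(0)=1$ and $\lambda(t)-2t\lambda'(t)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $q>0$, then $\ip{u}{J(t)u}\geq\|u\|^2-t\ip{u}{Cu}>0$ for $u\neq0$. If $q<0$, the diagonal entries $V_n$ of $J_x(t)$ alternate in sign and satisfy $|V_n|\geq1$. Let $u$ be a real unit eigenvector with eigenvalue $\nu$. Multiplying the eigenvalue equation by $u_n$ and summing over each parity class gives
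\begin{align}\label{eq_parity}
\sum_{V_n>0}(\nu-V_n)u_n^2=-\frac t2\ip{u}{Cu}=\sum_{V_n<0}(\nu-V_n)u_n^2.
\end{align}
If $|\nu|<1$, the coefficients on the left are negative and those on the right are positive, which forces $u=0$. This proves 1).

Hence no eigenvalue of $J(t)$ reaches $0$. All eigenvalues are simple for $t>0$, and $\lambda(0)=1$ is simple with eigenvector $\delta_0$, the unit vector at $n=0$. By the perturbation theory of simple isolated eigenvalues~\cite[Ch.~VII]{Kato}, $\lambda$ is analytic on $[0,1]$ and $\lambda'=-\ip{u}{Cu}$, where $u$ is its unit eigenvector.

If $q>0$, then $\lambda$ is the bottom of the spectrum, so it is concave in $t$. Since $\lambda'(0)=0$, we get $\lambda'\leq0$ and $\lambda-2t\lambda'>0$. If $q<0$, the first equality in \eqref{eq_parity} and $\lambda\geq1$ give $t\lambda'/2\leq\lambda-1$. Thus $\lambda-2t\lambda'\geq4-3\lambda$. Moreover,
\begin{align}
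\bigl\|(J(t)-\tfrac14)\delta_0\bigr\|^2=\frac9{16}+\frac{t^2}2\leq\frac{17}{16},
\end{align}
so $J(t)$ has an eigenvalue between $(1-\sqrt{17})/4>-1$ and $(1+\sqrt{17})/4<4/3$. By 1), this eigenvalue is positive. Hence $\lambda<4/3$, which completes the proof.
\end{proof}

The next lemma is a variant of the positivity argument behind the diamagnetic inequality.

\begin{lemma}\label{lem_fourier}
Let $g(\xi)=\int_{\R}e^{i\xi\omega}\hat g(\omega)\,\mathrm{d}\omega$, where $\hat g$ is even, continuous, strictly positive and exponentially decaying. Let $\varepsilon=\pm1$, $G_\theta:=\mathrm{diag}(\varepsilon^ng(n+\theta))$ and $c>s>0$. Assume that $\theta\notin\Z$ if $\varepsilon=1$, and that $\theta\notin2\Z$ if $\varepsilon=-1$. If $G_\theta(c+sC)$ has the eigenvalue $1$ on $\ell^2$, then $G_0(c+sC)$ has an eigenvalue $k>1$.
\end{lemma}
\begin{proof}
Write $\varepsilon=e^{i\eta}$ with $\eta\in\{0,\pi\}$. Then
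\begin{align}
\varepsilon^ng(n+\theta)=\int_{-\pi}^{\pi}e^{in\omega}K_\theta(\omega)\,\mathrm{d}\omega,\qquad
K_\theta(\omega):=\sum_{j\in\Z}\hat g(\omega-\eta+2\pi j)\,e^{i\theta(\omega-\eta+2\pi j)}.
\end{align}
The function $K_\theta$ is continuous, and $|K_\theta|\leq K_0$. The assumption on $\theta$ gives $\mathrm{Re}\,K_\theta(0)<K_0(0)$.

For a nonzero complex $v\in\ell^2$, let $\tilde v(y):=\sum_nv_ne^{iny}$, and let $v^\sharp$ be the sequence whose Fourier series is $|\tilde v|$. The continuous function
\begin{align}
R_v(\omega):=\sum_n|v_n|^2e^{in\omega}=\frac1{2\pi}\int_{-\pi}^{\pi}\tilde v(y+\omega)\overline{\tilde v(y)}\,\mathrm{d}y
\end{align}
satisfies $|R_v|\leq R_{v^\sharp}$ and $R_v(0)=R_{v^\sharp}(0)>0$. Hence $\mathrm{Re}(R_vK_\theta)\leq R_{v^\sharp}K_0$, with strict inequality near $\omega=0$. Integrating over $[-\pi,\pi]$ yields
\begin{align}\label{eq_diamagnetic}
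\ip{v}{G_\theta v}<\ip{v^\sharp}{G_0v^\sharp}.
\end{align}

Let $M:=(c+sC)^{1/2}$. This operator is invertible, and it multiplies Fourier series by a positive function, so $(Mf)^\sharp=Mf^\sharp$. The operator $G_\theta M^2$ is similar to the compact self-adjoint operator $MG_\theta M$. Take a unit vector $f$ with $MG_\theta Mf=f$. Then \eqref{eq_diamagnetic} with $v=Mf$ gives $1<\ip{f^\sharp}{MG_0Mf^\sharp}$. Since $\|f^\sharp\|=1$, the operator $MG_0M$, and hence $G_0M^2$, has an eigenvalue larger than $1$.
\end{proof}

\begin{lemma}\label{lem_orbit}
Let $0<t<1$ and $x\notin q^{\Z}\cup\{0\}$. Every positive eigenvalue $\nu$ of $J_x(t)$ satisfies $\nu>\lambda(t)$.
\end{lemma}
\begin{proof}
If $q>0>x$, then $J_x(t)$ is negative definite and there is nothing to prove. Otherwise, after a shift of the index, $x=|q|^\theta$ for some real $\theta$. Put $\varepsilon:=\mathrm{sign}\,q$ and $h:=-\log|q|$. The diagonal entries of $J_x(t)$ are $\varepsilon^n\cosh(h(n+\theta))$, and $\theta$ satisfies the assumption of Lemma~\ref{lem_fourier}.

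Let $b:=t$ if $q>0$, and $b:=0$ if $q<0$. With $\alpha:=\arccos b\in(0,\pi/2]$, we have~\cite[3.983]{GR}
\begin{align}
g(\xi):=\frac1{\cosh(h\xi)+b}=\int_{\R}e^{i\xi\omega}\,\frac{\sinh(\alpha\omega/h)}{h\sin\alpha\,\sinh(\pi\omega/h)}\,\mathrm{d}\omega.
\end{align}
The equation $J_x(t)u=\nu u$ reads $u=G_\theta(\nu+b+tC)u$. Here $\nu+b>t$, where for $q<0$ we use $\nu\geq1$ from Lemma~\ref{lem_eigen}. Lemma~\ref{lem_fourier} gives $k>1$ and $v\neq0$ with $kv=G_0(\nu+b+tC)v$, that is,
\begin{align}
J(t/k)v=\Bigl(\frac{\nu+b}{k}-b\Bigr)v.
\end{align}
This eigenvalue is positive, by Lemma~\ref{lem_eigen} if $q>0$ and because $b=0$ if $q<0$. Therefore $\nu+b\geq k(\lambda(t/k)+b)$. Lemma~\ref{lem_eigen} also gives $\lambda(s)-s\lambda'(s)>0$, so $(\lambda(s)+b)/s$ is strictly decreasing on $(0,1]$. It follows that $k(\lambda(t/k)+b)>\lambda(t)+b$.
\end{proof}

We now relate $J_x(t)$ to the stationarity equation of the moment problem. The infinite product below plays the role of the quantum dilogarithm in~\cite{KMZ}. Let $\set{F}$ be the space of real sequences $f$ with $f,Wf\in\ell^2$.

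\begin{lemma}\label{lem_transform}
Let $0<t<1$, $x\neq0$ and $\nu>0$. The recurrence
\begin{align}\label{eq_recurrence}
t(f_{n-1}+f_{n+1})=(1+t^2-2\nu w_n+w_n^2)f_n,\qquad n\in\Z,
\end{align}
has a nonzero solution in $\set{F}$ if and only if $\nu$ is an eigenvalue of $J_x(t)$. If $u$ is a real eigenvector, such a solution is
\begin{align}\label{eq_solution}
f_n=\sum_{j\leq n}\frac{t^{n-j}}{(q;q)_{n-j}}\,\gamma_ju_j,\qquad\gamma_j:=x^jq^{j(j-1)/2}.
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi(\zeta):=\prod_{j\geq0}(1-tq^j\zeta)$. Euler's identities state that
\begin{align}
\Phi(\zeta)=\sum_{k\geq0}\frac{q^{k(k-1)/2}(-t\zeta)^k}{(q;q)_k},\qquad
\frac1{\Phi(\zeta)}=\sum_{k\geq0}\frac{(t\zeta)^k}{(q;q)_k}\quad(|t\zeta|<1).
\end{align}
Thus, for $j\geq0$, the operator $\Phi(q^jS)$ acts on all sequences of at most exponential growth, and it is invertible on $\ell^2$. Define
\begin{align}
L_1&:=(1-tS)(1-tS^{-1})-2\nu W+W^2,\\
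L_2&:=1-tS^{-1}-2\nu W+(1-tqS)W^2.
\end{align}
Then \eqref{eq_recurrence} means $L_1f=0$. From $WS=qSW$ we get $W^j\Phi(S)=\Phi(q^jS)W^j$. Combining this with $\Phi(\zeta)=(1-t\zeta)\Phi(q\zeta)$, we obtain term by term
\begin{align}\label{eq_intertwine}
\Phi(qS)L_1=L_2\Phi(S)
\end{align}
on sequences of at most exponential growth. Also, since $\gamma_{n+1}=w_n\gamma_n$, the substitution $\chi_n=\gamma_nu_n$ gives
\begin{align}\label{eq_gauge}
(L_2\chi)_n=w_n\gamma_n\Bigl((w_n+w_n^{-1}-2\nu)u_n-t(u_{n-1}+u_{n+1})\Bigr).
\end{align}

Suppose that $u$ is an eigenvector of $J_x(t)$ for $\nu$. Then $L_2\chi=0$, and $\chi$ decays faster than any exponential. The sequence \eqref{eq_solution} is $f=\Phi(S)^{-1}\chi\neq0$, and $W^jf=\Phi(q^jS)^{-1}W^j\chi\in\ell^2$ for $j=0,1,2$. Hence $f\in\set{F}$ and $L_1f\in\ell^2$. Now \eqref{eq_intertwine} gives $L_1f=0$.

Conversely, let $f\in\set{F}$ be a nonzero solution, and put $\chi:=\Phi(S)f$ and $u_n:=\chi_n/\gamma_n$. Then $\chi$ is a nonzero element of $\set{F}$. By \eqref{eq_intertwine} and \eqref{eq_gauge},
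\begin{align}\label{eq_formal}
t(u_{n-1}+u_{n+1})=(w_n+w_n^{-1}-2\nu)u_n.
\end{align}
We claim that $u$ is bounded. If it is unbounded as $n\to+\infty$, there are arbitrarily large $n_0$ with $|u_{n_0}|>|u_{n_0-1}|$. For a sufficiently large such $n_0$, induction in \eqref{eq_formal} gives
\begin{align}
t|u_{n+1}|\geq(|w_n|^{-1}-2\nu-t)|u_n|\geq t|u_n|>0,\qquad n\geq n_0.
\end{align}
Since $\chi_{n+1}/\chi_n=w_nu_{n+1}/u_n$, it follows that $\liminf_{n\to\infty}|\chi_{n+1}/\chi_n|\geq1/t>1$. This contradicts $\chi\in\ell^2$. If $u$ is unbounded as $n\to-\infty$, the same argument gives $t|u_{n-1}|\geq(|w_n|-2\nu-t)|u_n|>0$ for all sufficiently negative $n$. Then
\begin{align}
\liminf_{n\to-\infty}\Bigl|\frac{w_{n-1}\chi_{n-1}}{w_n\chi_n}\Bigr|=\liminf_{n\to-\infty}\Bigl|\frac{u_{n-1}}{w_nu_n}\Bigr|\geq\frac1t,
\end{align}
which contradicts $W\chi\in\ell^2$. So $u$ is bounded. By \eqref{eq_formal}, it then decays exponentially and is an eigenvector of $J_x(t)$.
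\end{proof}

For any $t\in(0,1)$, define $\psi$ by \eqref{eq_psi}. By Lemma~\ref{lem_transform}, it is a nonzero element of $\set{F}$ that solves \eqref{eq_recurrence} with $x=1$ and $\nu=\lambda(t)$. Let $P_t$ be the probability measure with mass $\psi_n^2/\|\psi\|^2$ at $q^n$.

\begin{lemma}\label{lem_key}
Let $0<t<1$, and let $P$ and $Q$ be the laws of $X$ and $qX$, where $\E X^2<\infty$. Then
\begin{align}\label{eq_key}
2t\rho(P,Q)\leq1+t^2-2\lambda(t)\,\E X+\E X^2,
\end{align}
with equality if and only if $P=P_t$. Moreover, $\psi_n\neq0$ for every $n$.
\end{lemma}
\begin{proof}
We first consider a single orbit. For $x\neq0$ and $f\in\set{F}$, let
\begin{align}
A_x(f):=\sum_n(1+t^2+w_n^2)f_n^2-2t\sum_nf_nf_{n+1},\qquad B_x(f):=2\sum_nw_nf_n^2,
\end{align}
and let $\Delta_x:=A_x-\lambda(t)B_x$. Since $t<1$, the norm $\sqrt{A_x}$ is equivalent to $(\|f\|^2+\|Wf\|^2)^{1/2}$. The form $B_x$ is compact with respect to this norm, because $w_n/(1+w_n^2)\to0$ as $n\to\pm\infty$.

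Suppose that $\Delta_x(f)\leq0$ for some $f\neq0$. Then $\sup B_x/A_x=1/\nu$ with $0<\nu\leq\lambda(t)$. The supremum is attained, and every maximizer solves \eqref{eq_recurrence}. By Lemma~\ref{lem_transform}, $\nu$ is an eigenvalue of $J_x(t)$. Lemma~\ref{lem_orbit} gives $x\in q^{\Z}$, and hence $\nu=\lambda(t)$. So $\Delta_x(f)=0$, and $f$ is itself a maximizer.

We have shown that $\Delta_x\geq0$ for every $x$, and that $\Delta_x(f)>0$ if $x\notin q^{\Z}$ and $f\neq0$. By the uniqueness of $\ell^2$ solutions, $\Delta_1$ vanishes exactly on the multiples of $\psi$. Since $\Delta_1(|\psi|)\leq\Delta_1(\psi)$, the sequence $|\psi|$ also solves \eqref{eq_recurrence}. If one of its entries vanished, so would both neighboring entries, and then all entries. Hence $\psi_n\neq0$ for every $n$.

We next decompose $P$ along orbits. Let $Tx:=qx$, $\Omega:=\R\setminus\{0\}$ and $D:=\{x:|q|<|x|\leq1\}$. The sets $T^nD$, $n\in\Z$, partition $\Omega$. The measure $\mu(\cdot):=\sum_nP(T^n\,\cdot)$ on $\Omega$ is $T$-invariant and dominates $P$ there. It is $\sigma$-finite because $\mu(T^nD)\leq1$. If $p$ is the density of $P$, then $p\circ T^{-1}$ is the density of $Q$. With $f^x_n:=\sqrt{p(T^nx)}$, we obtain
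\begin{align}\label{eq_orbits}
\int_\Omega F\,\mathrm{d}P=\int_D\sum_nF(T^nx)(f_n^x)^2\,\mathrm{d}\mu(x),\qquad
\rho(P,Q)=P(\R\setminus\Omega)+\int_D\sum_nf_n^xf_{n+1}^x\,\mathrm{d}\mu(x)
\end{align}
for every $P$-integrable $F$. In particular, $f^x\in\set{F}$ for $\mu$-almost every $x$. The right side of \eqref{eq_key} minus its left side equals
\begin{align}
(1-t)^2P(\{0\})+\int_D\Delta_x(f^x)\,\mathrm{d}\mu(x)\geq0.
\end{align}
Since $D\cap q^{\Z}=\{1\}$, this vanishes exactly when $P$ is concentrated on $q^{\Z}$ and $f^1$ is a multiple of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We begin with Items a) and b). Move the origin to the fixed point $m_P-a/(1-q)$ of the affine map. Then $Q$ is the law of $qX$, and
\begin{align}
\E X=\frac a{1-q},\qquad\frac{(\E X)^2}{\E X^2}=\kappa\in(0,1).
\end{align}
For $c\neq0$, replacing $X$ by $cX$ does not change $\rho$. Thus Lemma~\ref{lem_key} gives
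\begin{align}\label{eq_scaled}
2s\rho(P,Q)\leq1+s^2-2c\lambda(s)\E X+c^2\E X^2,\qquad0<s<1.
\end{align}
The choice $c=\lambda(s)\E X/\E X^2$ yields
\begin{align}\label{eq_each}
2s\rho(P,Q)\leq1+s^2-\kappa\lambda(s)^2,
\end{align}
with equality if and only if $cX\sim P_s$.

To show tightness, let $X_t\sim P_t$, let $\kappa_t:=(\E X_t)^2/\E X_t^2$, and let $\rho_t$ be the coefficient between the laws of $X_t$ and $qX_t$. For $X=X_t$ and $s=t$, equality holds in \eqref{eq_scaled} at $c=1$. So $c=1$ minimizes the right side, which gives
\begin{align}\label{eq_moments}
\E X_t^2=\lambda(t)\E X_t,\qquad\E X_t=\kappa_t\lambda(t)>0.
\end{align}
By \eqref{eq_each}, the function $s\mapsto1+s^2-\kappa_t\lambda(s)^2-2s\rho_t$ is non-negative on $(0,1)$, and it vanishes at $s=t$. Its derivative therefore vanishes there too. Eliminating $\rho_t$ from these two equations, we find
\begin{align}
\kappa_t=\frac{1-t^2}{\lambda(t)\bigl(\lambda(t)-2t\lambda'(t)\bigr)}.
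\end{align}
By Lemma~\ref{lem_eigen}, the right side is continuous on $[0,1]$, and it equals $1$ at $t=0$ and $0$ at $t=1$. Hence $\kappa_t=\kappa$ for some $t\in(0,1)$, which is \eqref{eq_root}. By \eqref{eq_moments}, the variable
\begin{align}
X=\frac{a}{(1-q)\kappa\lambda(t)}\,X_t
\end{align}
has the required mean and variance. It gives equality in \eqref{eq_each} at $s=t$, and no other law with these moments does. This proves \eqref{eq_main} and, after restoring the origin, Item b).

If $t'$ is another root of \eqref{eq_root}, the uniqueness just proved shows that $P_{t'}$ is a dilation of $P_t$. The two sequences $\psi$ then agree up to a scalar and a shift of the index. By \eqref{eq_recurrence}, $(\psi_{n-1}+\psi_{n+1})/\psi_n\to t+1/t$ as $n\to\infty$, so $t'=t$.

We turn to Item c). Replacing $X$ by $(m_P-X)/a$, we may assume that $Q$ is the law of $X+1$, that $\E X=0$, and that $\E X^2=\sigma_P^2/a^2$. Let $-e_\theta$ be the smallest eigenvalue of $\mathrm{diag}((n+\theta)^2)-2zC$, where $0<\theta<1$. Choose $b>|e_\theta|+2z$, and put
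\begin{align}
g(\xi):=\frac1{\xi^2+b}=\int_{\R}e^{i\xi\omega}\,\frac{e^{-\sqrt b|\omega|}}{2\sqrt b}\,\mathrm{d}\omega.
\end{align}
With $\varepsilon=1$, the operator $G_\theta(b-e_\theta+2zC)$ has the eigenvalue $1$. Lemma~\ref{lem_fourier} gives $k>1$ and a real unit vector $v$ with
\begin{align}
\sum_n(n^2+b)v_n^2=\frac1k\ip{v}{(b-e_\theta+2zC)v}<b-e_\theta+2z\ip{v}{Cv}.
\end{align}
Hence $e_\theta<e(z)$. The ground state $u$ of $N(z)$ is simple. Taking absolute values, as in Lemma~\ref{lem_key}, shows that it can be chosen strictly positive, and then it is even by symmetry. We normalize it by $\|u\|=1$. The decomposition \eqref{eq_orbits}, now with $Tx=x+1$, $\Omega=\R$ and $D=[0,1)$, gives
\begin{align}\label{eq_key_shift}
2z\rho(P,Q)\leq\E X^2+e(z),
\end{align}
with equality if and only if $P(\{n\})=u_n^2$ for all $n$.

This law has mean $0$. Since $e'(z)=2\ip{u}{Cu}$, its variance is $ze'(z)-e(z)$, which is continuous in $z$. The variance is at most $2z$ because $e(z)\geq0$, so it tends to $0$ as $z\to0$. Test vectors that are constant on long intervals show that $e(z)/(2z)\to1$ as $z\to\infty$. The coefficient $\rho$ of this law then tends to $1$, and \eqref{eq_binary} forces its variance to tend to infinity. So some $z$ gives the variance $\sigma_P^2/a^2$. Together with \eqref{eq_key_shift}, this proves \eqref{eq_shift} and the uniqueness of the extremal pair. Two different such values of $z$ would have the same ground state. Subtracting their eigenvalue equations would give an eigenvector of $C$ in $\ell^2$, and there is none.

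For Item d), let $P$ have mass $1-\delta$ at $m_P$ and mass $\delta/2$ at each of $m_P\pm\sigma_P/\sqrt\delta$. Then $Q$ also has mass $1-\delta$ at $m_P$, so $H^2(P,Q)\leq\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_compare}]
We first determine when equality can hold in \eqref{eq_binary}, using the Hilbert space argument behind Fleming's inequality~\cite{F01}. Let $f$ and $g$ be the square roots of the densities of $P$ and $Q$, and let $\rho:=\ip fg<1$. Since $(x-m_P)f\perp f$ and $(x-m_Q)g\perp g$,
\begin{align}
|a|\rho=\bigl|\ip{(x-m_Q)g}{f-\rho g}-\ip{(x-m_P)f}{g-\rho f}\bigr|\leq(\sigma_P+\sigma_Q)\sqrt{1-\rho^2}.
\end{align}
This is equivalent to $\rho\leq\rho_2$. Equality requires $(x-m_P)f=c_1(g-\rho f)$ and $(x-m_Q)g=c_2(f-\rho g)$ for some constants $c_1,c_2$. In that case $(x-m_P+c_1\rho)(x-m_Q+c_2\rho)=c_1c_2$ holds $P$-almost surely, so $P$ is supported on at most two points. For $q\neq-1$, Theorem~\ref{thm_main} shows that $\rho_*$ is attained by a measure with infinitely many atoms. Hence $\rho_*<\rho_2$.

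We next prove the upper bound in \eqref{eq_sandwich}. For $n\geq0$, use $2zu_nu_{n+1}\leq z^2u_n^2+u_{n+1}^2$ and its reflection $2zu_{-n}u_{-n-1}\leq z^2u_{-n}^2+u_{-n-1}^2$. Summing gives, for every real unit vector $u$,
\begin{align}\label{eq_amgm}
2z\ip{u}{Cu}\leq2z^2+\sum_{n\neq0}u_n^2.
\end{align}
For $q=1$, this gives $e(z)\leq2z^2$, and \eqref{eq_shift} yields $\rho_*^2\leq2\sigma_P^2/a^2$. For $0<q<1$, put $\beta:=q/(1-q)^2$. The diagonal entries of $J(t)$ with $n\neq0$ are at least $1+1/(2\beta)$. So \eqref{eq_amgm} with $z=\beta t$ gives $\lambda(t)\geq1-\beta t^2$, and hence $\lambda(t)^2\geq2\lambda(t)-1\geq1-2\beta t^2$. By \eqref{eq_main},
\begin{align}\label{eq_rho}
\rho_*=\min_{0<t<1}\frac{1+t^2-\kappa\lambda(t)^2}{2t}\leq\min_{0<t<1}\frac{1-\kappa+(1+2\beta)t^2}{2t}=\sqrt{(1-\kappa)(1+2\beta)}.
\end{align}
Since $1+2\beta=(\sigma_P^2+\sigma_Q^2)/(\sigma_P-\sigma_Q)^2$, this is the claimed bound.

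For the lower bound, let $\rho_0>0$ be the square root of the left side of \eqref{eq_sandwich}. Take the unit vector $u$ proportional to $(r^{|n|})_{n\in\Z}$, where $0<r<1$, and put
\begin{align}
c:=\ip{u}{Cu}=\frac{2r}{1+r^2},\qquad y:=\frac{c^2}{1-c^2}=\frac{4r^2}{(1-r^2)^2}.
\end{align}
For $q=1$, the law $P(\{m_P+na\})=u_n^2$ has variance $a^2y/2$ and coefficient $c$. The choice $y=2\sigma_P^2/a^2$ gives $c=\rho_0$.

For $0<q<1$ and $r^2<q$, summing geometric series gives
\begin{align}\label{eq_trial}
0<\lambda(t)\leq d-tc,\qquad d:=\sum_nq^nu_n^2=\Bigl(1-\frac y{4\beta}\Bigr)^{-1}.
\end{align}
Put $b:=2\beta/(1+2\beta)=2\sigma_P\sigma_Q/(\sigma_P^2+\sigma_Q^2)$, so that $(1-\rho_0^2)/\kappa=1-b\rho_0^2$. As $r$ runs over $(0,\sqrt q)$, the product $cd$ takes every positive value. Choose $r$ with $cd=b\rho_0$. From \eqref{eq_trial} we have $d^2(1-y/(2\beta))\leq1$. Multiplying by $1-c^2$ gives $d^2-b\rho_0^2\leq1-c^2$, and therefore
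\begin{align}
d^2-2\rho_0cd+c^2\leq1-b\rho_0^2=\frac{1-\rho_0^2}{\kappa}.
\end{align}
Write $d-tc=(d-\rho_0c)+c(\rho_0-t)$. The Cauchy--Schwarz inequality now gives
\begin{align}
\lambda(t)^2\leq\Bigl(\frac{(d-\rho_0c)^2}{1-\rho_0^2}+c^2\Bigr)\Bigl(1-\rho_0^2+(\rho_0-t)^2\Bigr)\leq\frac{1+t^2-2t\rho_0}{\kappa}
\end{align}
for every $t\in(0,1)$. By the first equality in \eqref{eq_rho}, $\rho_*\geq\rho_0$.

Finally, $\frac12(\sigma_P+\sigma_Q)^2\leq\sigma_P^2+\sigma_Q^2<(\sigma_P+\sigma_Q)^2$ gives $\rho_0^2>\rho_2^2/2$, which proves \eqref{eq_ratio}. By \eqref{eq_sandwich}, the ratio $\rho_*/\rho_2$ tends to $1$ as $a\to0$, and it tends to $1/\sqrt2$ as $|a|\to\infty$ when $\sigma_P=\sigma_Q$.
\end{proof}

\section{Open problems}
The decomposition along orbits applies to every $f$-divergence. The later steps use the fact that $H^2$ is a quadratic form in the square root of the density.
\begin{problem}
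For which $f$-divergences is the minimum over $\set{A}_q$ always attained on a single orbit of the affine map? Does this hold for the relative entropy?
\end{problem}
The densities that approach our bound in Remark~2 have infinitely many peaks.
\begin{problem}
What is the tight lower bound if the common shape is required to be unimodal, or log-concave?
\end{problem}

\end{document}
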